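# Optimal Residual Certificates and Deterministic Kernel-Product Lower Bounds for Entropic Self-Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr bounded the kernel-energy error of an approximate symmetric scaling by its square-root-mass residual, with coefficient one. We determine how far a deterministic algorithm can improve on this when it sees the kernel only through $J$ matrix-vector products. The matrices are $N\times N$, positive semidefinite and entrywise nonnegative, with unit diagonal. In the limit of uniformly small row residuals, the best coefficient valid for all $N$ is exactly $\frac12(\sqrt2-1)^{2J-1}$. With no starting guess, error $\delta$ takes $(1+o(1))\log(1/\delta)/\log(3+2\sqrt2)$ products in the worst case, provided $\log\log N\ll\log(1/\delta)\ll\sqrt N$. The symmetric Sinkhorn iteration with a preset damping schedule attains this count. For Gaussian kernels in dimension $N-1$ and $J\le c\log N$, we prove a lower bound of order $12^{-J}$, both for the energy error and for the score error at one prescribed site.

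**Keywords:** entropic self-transport; matrix scaling; residual certificates; query complexity; Chebyshev acceleration.

## 1 Introduction

A residual certificate bounds the error of a computed scaling by a measurable quantity. For entropic self-transport, Schubr [1] proved that the kernel-energy error is at most a scale-invariant residual $r$, and derived pointwise bounds for Gaussian scores. In a periodic sampling model with $N$ observations, that paper identifies $r=o(N^{-1/2})$ as the tolerance that guarantees a negligible score error. Its sharpness statements concern the candidate itself. They leave open how well the candidate can be corrected, and how much work the tolerance requires.

We answer both questions in the worst case over nonnegative positive semidefinite matrices with unit diagonal, for deterministic algorithms that use only kernel products. Section 2 finds the exact coefficient of $r$ available from $J$ products when the row residuals are uniformly small. The one product that measures the residual already lowers the coefficient from $1$ to $(\sqrt2-1)/2$, and no further. Section 3 shows that the optimal error reduction per product is $3-2\sqrt2\approx0.172$ from a cold start, over a range of accuracies that includes every inverse power of $N$. Section 4 gives a lower bound with rate $1/12$ for high-dimensional Gaussian kernels and their scores.

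The linearized scaling equation has spectrum in $[1,2]$, so Chebyshev theory suggests the constant $3-2\sqrt2$. There is an obstacle on each side. The usual lower bounds hide a matrix by rotating it, which destroys nonnegativity and the unit diagonal. For the upper bound, a small mean-square residual allows large errors at individual sites, where linearization fails.

### 1.1 Relation to existing work

The symmetric update used in [1] appears in Knight, Ruiz and Uçar [2] and Feydy et al. [3]. Its linearization on positive semidefinite matrices has rate up to $1/2$. Wormell and Reich [4] obtain the local rate $1/8$ per two products, or about $0.354$ per product. For the alternating iteration, Lehmann et al. [5] analyze overrelaxation. He [6] proves global bounds that depend on a spectral gap, using moments of a scaling ratio and its reciprocal, and gives lower bounds for Sinkhorn and bounded-update methods. Our upper bound also tracks two-sided moments, but needs no gap. Our lower bounds allow arbitrary updates.

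For positive definite linear systems, product lower bounds are due to Nemirovsky and Yudin [7]. Dereziński, Epperly and Meyer [8] prove such bounds against randomized algorithms. These results impose no sign or diagonal constraints. We use the resisting-oracle idea of [7], with hidden directions supplied by the rounding argument of Beck and Fiala [9]. A reweighting lemma of Cohen et al. [10] lets us keep the diagonal fixed.

The extremal function in Section 2.2 is of classical Chebyshev–Bernstein type [11], and cyclic Chebyshev step sizes go back to Young [12]. Lemma 3.2 is a weighted form of the maximum-diversity argument of Leinster and Meckes [13].

## 2 A residual certificate with a product budget

Let $\mathcal K_N$ be the set of symmetric positive semidefinite $N\times N$ matrices with nonnegative entries and unit diagonal. Products and powers of vectors are taken coordinatewise, and $|\cdot|$ applied to a point or a test vector is the Euclidean norm. Write

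$$\mathbb Ey=\frac1N\sum_iy_i,\qquad \|y\|_q^q=\frac1N\sum_i|y_i|^q,\qquad K_p=K/N,\qquad \|y\|_K^2=\mathbb E[yK_py].$$

The exact scaling is the unique positive solution of $aK_pa=\mathbf 1$. For a positive vector $b$, put

$$m(b)=bK_pb,\qquad S=\mathbb E\sqrt m,\qquad \rho=\|\sqrt m-S\|_2,\qquad r(b)=\rho/S.$$

Theorem 2.1 of [1] gives

$$\|a-b\|_K\le\|\sqrt{m(b)}-1\|_2,\qquad \|a-b/S\|_K\le r(b).\tag{1}$$

A *$J$-product algorithm* chooses $z_1,\dots,z_J\in\mathbb R^N$, receives each $Kz_j$ exactly, and returns $z=z_{J+1}\in\mathbb R^N$. Each choice is an arbitrary deterministic function of the earlier answers. The algorithm has no other access to $K$. Constants $c,C>0$ are absolute unless stated otherwise. Set

$$\gamma=3-2\sqrt2,\qquad \Gamma=1/\gamma=3+2\sqrt2,\qquad \kappa_J=\tfrac12(\sqrt2-1)^{2J-1}=\tfrac12\gamma^{J-1/2}.$$

**Theorem 2.1 (Optimal local coefficient).** *Fix $J\ge1$ and $\eta>0$, and consider the condition*

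$$\|m(b/S)-1\|_\infty\le\tau.\tag{2}$$

1. *There is $\tau=\tau(J,\eta)>0$ with the following property. For every $N$ and positive $b$, some $J$-product algorithm returns a positive $z$ with $\|z-a\|_K\le(\kappa_J+\eta)r(b)$ for all $K\in\mathcal K_N$ satisfying (2). The product $Kb$ counts as one of the $J$.*

2. *Let $\tau>0$, $N\ge N_0(J,\eta,\tau)$ and $b=\mathbf 1$. For every $J$-product algorithm, some $K\in\mathcal K_N$ satisfies (2), $r(b)>0$ and $\|z-a\|_K\ge(\kappa_J-\eta)r(b)$.*

We first build the oracle used in all three of our lower bounds.

### 2.1 Hidden signs

Call a coordinate of $\sigma\in[-1,1]^V$ *exceptional* if it is not $\pm1$. We use the coherence-reducing lemma of [10] in the following form. If $Z\subset\mathbb R^V$ is a subspace of dimension at most $d$ and $\alpha>0$, there is a diagonal matrix $0\preceq\Omega\preceq I$, with at most $d/\alpha$ diagonal entries different from one, such that the orthogonal projection onto $\Omega Z$ has all diagonal entries at most $\alpha$.

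**Lemma 2.2.** *Let $Z\subset\mathbb R^V$ be a subspace of dimension at most $d$, and let $0<\alpha\le1/8$.*

*(a) Some $\sigma\in[-1,1]^V\cap Z^\perp$ has at most $d$ exceptional coordinates.*

*(b) There are $\sigma\in[-1,1]^V\cap Z^\perp$ with at most $d+d/\alpha$ exceptional coordinates and a symmetric matrix $E$ such that*

$$EZ=0,\quad E_{ii}=\sigma_i^2,\quad \|E\|_{\rm op}\le2,\quad \max_{i\ne j}|E_{ij}|\le6\alpha,\quad \sum_{i\ne j}E_{ij}^2\le36d.$$

*Proof.* For (a), take a vertex of the polytope $[-1,1]^V\cap Z^\perp$.

For (b), take $\Omega$ as above and let $\Pi$ be the projection onto $\Omega Z$. Set $\sigma_i=0$ where $\Omega_{ii}\ne1$, and apply (a) on the other coordinates. In row $i$, the entrywise square of $I-\Pi$ has diagonal entry $(1-\Pi_{ii})^2$ and off-diagonal sum $\Pi_{ii}(1-\Pi_{ii})$. The difference is at least $1/2$. Hence there is a diagonal $D$ with $\|D\|_{\rm op}\le2$ for which $(I-\Pi)D(I-\Pi)$ has diagonal $\sigma^2$. Put

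$$E=\Omega(I-\Pi)D(I-\Pi)\Omega.$$

The first three properties follow at once. Each of $\Pi D$, $D\Pi$ and $\Pi D\Pi$ has entries bounded by $2\alpha$ and Frobenius norm at most $2\sqrt d$. This gives the last two. □

**Lemma 2.3 (Resisting oracle).** *Put $L=J+1$. Fix disjoint sets of sites $V_1,\dots,V_L$, a symmetric tridiagonal $L\times L$ matrix $T$, and a matrix-valued function $K_0$. For every $J$-product algorithm there are $\sigma_k,E_k$ supported on $V_k$, obeying the bounds of Lemma 2.2(b) with $d=L+1$ and annihilating $\mathbf 1$, such that the algorithm run on*

$$K=K_0(\sigma_1)+\sum_{k,l=1}^LT_{kl}\sigma_k\sigma_l^\top-\sum_{k=1}^LT_{kk}E_k\tag{3}$$

*returns $z\perp\sigma_L$. If $T$ has zero diagonal, the $\sigma_k$ can be taken from Lemma 2.2(a).*

*Proof.* On receiving $z_j$, where $1\le j\le L$, apply Lemma 2.2 on $V_j$ to the span of the restrictions of $\mathbf 1,z_1,\dots,z_j$. This rule ensures that $\sigma_l^\top z_j=0$ and $E_lz_j=0$ for all $l\ge j$. Since $T$ is tridiagonal,

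$$Kz_j=K_0(\sigma_1)z_j+\sum_{k\le j,\ l<j}T_{kl}\sigma_k\sigma_l^\top z_j-\sum_{k<j}T_{kk}E_kz_j,$$

whatever is chosen later. The right side is already determined and is given as the answer. □

Below, $\mathbf 1_k$ is the indicator of $V_k$, and $\sigma(i)$ is the $i$th coordinate of $\sigma_k$ for $i\in V_k$.

### 2.2 The extremal polynomial and its Jacobi matrix

**Lemma 2.4.** *There is a polynomial $q_J$ of degree less than $J$ with*

$$\max_{0\le\lambda\le1}2\sqrt\lambda\,\Bigl|\frac1{1+\lambda}-q_J(\lambda)\Bigr|=\kappa_J.\tag{4}$$

*There is also a positive definite tridiagonal matrix $G$ of order $L=J+1$, with positive entries next to the diagonal and largest eigenvalue one, such that $\xi=2(I+G)^{-1}e_1$ satisfies*

$$\xi_L^2/(G^{-1})_{LL}=\kappa_J^2.\tag{5}$$

*Proof.* Write $\lambda=\cos^2\phi$ with $0\le\phi\le\pi/2$, and $\zeta=e^{i\phi}$. Since $|1+\gamma\zeta^2|^2=4\gamma(1+\lambda)$,

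$$e(\lambda):=\operatorname{Re}\Bigl[\zeta^{2J-1}\frac{\zeta^2+\gamma}{1+\gamma\zeta^2}\Bigr]=\frac{\cos(2J+1)\phi+2\gamma\cos(2J-1)\phi+\gamma^2\cos(2J-3)\phi}{4\gamma(1+\lambda)}.$$

The numerator is $\sqrt\lambda\,h(\lambda)$ for a polynomial $h$ of degree $J$. Evaluate this Laurent polynomial in $\zeta$ at $\zeta=i\gamma^{-1/2}$, where $(\zeta+\zeta^{-1})/2=i$. This gives

$$h(-1)=\tfrac12(-1)^J\gamma^{-J-1/2}(1-\gamma^2)^2=16(-1)^J\gamma^{3/2-J}.$$

Division by $1+\lambda$ therefore yields $(-1)^J\kappa_Je(\lambda)=2\sqrt\lambda\,[(1+\lambda)^{-1}-q_J(\lambda)]$ with $\deg q_J<J$. The bracket defining $e$ has modulus one, and its argument increases from $0$ to $(J+\frac12)\pi$. Thus (4) holds, and $e$ alternates between $1$ and $-1$ at points $1=\lambda_0>\dots>\lambda_J>0$.

Let $\nu$ be the probability measure on these points with weights proportional to $\lambda_i^{-1/2}\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$. If $\deg g<J$, then $\int\sqrt\lambda\,eg\,d\nu$ is a multiple of the $J$th divided difference of $g$, and so vanishes. Hence

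$$\min_{\deg g<J}\int4\lambda\Bigl(\frac1{1+\lambda}-g(\lambda)\Bigr)^2d\nu=\kappa_J^2.$$

Let $G$ represent multiplication by $\lambda$ in the orthonormal polynomial basis of $L^2(\nu)$. The vectors $g(G)e_1$ are exactly those with last coordinate zero. The minimum is therefore $\min_{y_L=0}(\xi-y)^\top G(\xi-y)=\xi_L^2/(G^{-1})_{LL}$. □

### 2.3 The corrected candidate and the matching example

In this subsection, constants may depend on $J$ and $\eta$.

*Proof of Theorem 2.1, part (1).* Take $\tau\le1$, and use the first product to normalize $S=1$. Put $w=\sqrt m-1$, so that $\|w\|_2=r$ and $\|w\|_\infty\le\tau$. The operator $P_by=bK_p(by)$ is symmetric, positive semidefinite and nonnegative, with row sums at most $1+\tau$. The remaining $J-1$ products compute

$$z=b\,(1-2q_J(P_b)w),$$

which is positive for small $\tau$.

For the analysis, fix a polynomial $g$ with $|1-(1+\lambda)g(\lambda)|\le\eta/4$ on $[0,2]$. Put $y=-2g(P_b)w$ and $b'=b(1+y)$. Then $\|y\|_\infty\le C\tau$, $\|y\|_2\le Cr$, and

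$$m(b')-1=2w+(I+P_b)y+\bigl[w^2+y(m-1)+yP_by\bigr].$$

By (1), $\|a-b'\|_K\le(\eta/2+C\tau)r$. By (4) and the spectral theorem,

$$\|z-b'\|_K=2\|P_b^{1/2}(q_J-g)(P_b)w\|_2\le(\kappa_J+\eta/4+C\tau)r.$$

Add the two bounds and take $\tau$ small. □

*Proof of Theorem 2.1, part (2).* Let $h>0$ be the unit Perron vector of $G$, so $Gh=h$. Partition the sites with $|V_k|/N\to h_k^2$. Put $f_k=\mathbf 1_k/h_k$ and $g_k=\sigma_k/h_k$. Fix $\vartheta\in(1/2,1)$, let $\alpha=(1-\vartheta)/12$, and take $t>0$ small in terms of $\vartheta$. With $\beta=N^{-1/4}$, define

$$A_0=\sum_{k,l}G_{kl}f_kf_l^\top+\frac{2t}{h_1}(f_1g_1^\top+g_1f_1^\top),\qquad A=A_0+\vartheta\sum_{k,l}G_{kl}g_kg_l^\top,$$

$$K=\beta A+H,\qquad H=I-\beta\Bigl(\operatorname{diag}A_0+\vartheta\sum_kG_{kk}h_k^{-2}E_k\Bigr).$$

This has the form (3), and we choose the signs by Lemma 2.3.

The diagonal of $K$ is one. Entries between different blocks are nonnegative. Off-diagonal entries within $V_k$ are at least $\beta[G_{kk}h_k^{-2}(1-\vartheta-6\alpha)-Ct]\ge0$. Moreover $\|H-I\|_{\rm op}\le C\beta$, and the coefficient matrix of $A$ in the vectors $f_k,g_k$ dominates $(\vartheta-Ct)(G\oplus G)$. Thus $K\in\mathcal K_N$ for large $N$.

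The vectors $f_k,g_k$ are bounded and orthogonal, and their $\|\cdot\|_2$ norms tend to one. All limits in $N$ are uniform over algorithms. From $\mathbf 1=\sum_kh_kf_k$, $Gh=h$ and $E_k\mathbf 1=0$ we get, uniformly over sites,

$$m(\beta^{-1/2}\mathbf 1)=1+2tg_1+o(1).$$

So (2) holds for small $t$ and large $N$, and $r(\mathbf 1)=t+O(t^2)+o(1)$.

Put $\xi^\vartheta=2(I+\vartheta G)^{-1}e_1$ and $b^*=\beta^{-1/2}(1-t\sum_k\xi_k^\vartheta g_k)$. The terms of order $t$ in $m(b^*)$ cancel, and $H$ contributes $O(1/(\beta N))$ in $\|\cdot\|_2$. By (1), $\|a-b^*\|_K=O(t^2)+o(1)$.

Finally, let $\chi_k=\sqrt\beta\,\mathbb E[g_k(z-b^*)]$. Since $z\perp\sigma_L$, we have $\chi_L=t\xi^\vartheta_L+o(1)$. Also

$$\|z-b^*\|_K^2\ge(\vartheta-Ct)\,\chi^\top G\chi\ge(\vartheta-Ct)\,\chi_L^2/(G^{-1})_{LL}.$$

By (5), the claim follows on choosing $\vartheta$ close to one, then $t$ small, then $N$ large. □

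## 3 Sharp product complexity at high accuracy

Let $Q(N,\delta)$ be the least $J$ for which some $J$-product algorithm achieves $\|z-a\|_K\le\delta$ on all of $\mathcal K_N$. Write $\ell=\log(1/\delta)$. The upper bound uses the damped symmetric Sinkhorn iteration

$$b^{(0)}=\mathbf 1,\qquad b^{(j+1)}=b^{(j)}\,m(b^{(j)})^{-\theta_j},\tag{6}$$

which costs one product per step.

**Theorem 3.1.** *There are absolute constants $c,C,\delta_0>0$ for which the following statements hold.*

1. *Let $J\ge1$ and $N\ge2(J+2)^2$. For every $J$-product algorithm, some diagonally dominant $K\in\mathcal K_N$ gives*
$$\|z-a\|_K\ge cJ^{-2}\gamma^J\exp(-CJ^3/N).$$

2. *Let $N\ge3$ and $\delta\le\delta_0$. There are $\theta_j\in[1/2,1]$, depending only on $N$ and $\delta$, such that for every $K\in\mathcal K_N$ the iteration (6) ends with $r(b)\le\delta$ and $\|b-a\|_K\le\delta$. The number of steps is at most*
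$$\frac{\ell}{\log\Gamma}+\log_2\log N+\frac{C\ell}{\log\ell}.$$

3. *If $N\to\infty$, $\ell/\log\log N\to\infty$ and $\ell/\sqrt N\to0$, then*
$$Q(N,\delta)=(1+o(1))\frac{\log(1/\delta)}{\log(3+2\sqrt2)}.$$
*The same formula gives the number of products needed to return a positive vector with $r\le\delta$.*

Part (3) follows from the other two. Indeed, $J^3/N=o(J)$ when $J=O(\ell)$, and by (1) one further product converts residual $\delta$ into energy error $\delta$. At $\delta=N^{-1/2-o(1)}$ the count is asymptotic to $\log N/(2\log\Gamma)\approx0.284\log N$. A method contracting by $1/2$ per product takes about $2.54$ times as many.

### 3.1 A diagonally dominant example

We record a fact about recurrences. Suppose that

$$\chi_{k-1}+c_k\chi_k+\chi_{k+1}=0\quad(1\le k\le L),\qquad \chi_{L+1}=0,\qquad c_k\ge2.\tag{7}$$

Backward substitution gives

$$|\chi_0|=R_1\cdots R_L|\chi_L|,\qquad R_L=c_L,\qquad R_k=c_k-1/R_{k+1}\in[1,c_k].\tag{8}$$

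Each $R_k$ is nondecreasing in the coefficients. If all of them equal $\Lambda+\Lambda^{-1}$ with $\Lambda>1$, the product is $(\Lambda^{L+1}-\Lambda^{-L-1})/(\Lambda-\Lambda^{-1})$.

*Proof of Theorem 3.1, part (1).* Put $L=J+1$, $t=1/L$ and $n=\lfloor N/(L+1)\rfloor\ge2(L+1)$. Take disjoint blocks $V_0,\dots,V_L$ of size $n$, and let $\sigma_0=t\mathbf 1_0$. Write $k\sim l$ for adjacency on the cycle of length $L+1$. Summing over ordered pairs, define

$$K=I+\frac1{2n(1+t)}\Bigl(\sum_{k\sim l}\mathbf 1_k\mathbf 1_l^\top+\sum_{|k-l|=1}\sigma_k\sigma_l^\top\Bigr).$$

Choose $\sigma_1,\dots,\sigma_L$ by the zero-diagonal case of Lemma 2.3. The entries are nonnegative, and unused sites are isolated. On the blocks, the off-diagonal row sums lie between $s_-$ and $s_+$, where $s_\pm=(1\pm t/2)/(1+t)$. Hence $K$ is diagonally dominant, $K\succeq(t/3)I$, and $K\in\mathcal K_N$.

Put $y=a/\sqrt N$, so that $yKy=\mathbf 1$. Let $y_+$ and $y_-$ be its largest and smallest values on the blocks. Then

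$$y_+(y_++s_-y_-)\le1\le y_-(y_-+s_+y_+).$$

Subtraction gives $y_+^2-y_-^2\le ty_+y_-$. Thus $y_+\le(1+t)y_-$, and so $y_-^2\ge1/(2+t)$.

Let $\chi_k=\sigma_k^\top y/n$ and $\chi_{L+1}=0$. Let $f(v)$ be the positive root of $f(f+v)=1$. For $i\in V_k$ and $k\ge1$,

$$y_i=f(u_k+\omega_k\sigma(i)),\qquad \omega_k=\frac{\chi_{k-1}+\chi_{k+1}}{2(1+t)},$$

where $u_k$ does not depend on $i$. Since $\sigma_k$ has mean zero, $u_k$ lies in the interval spanned by these arguments. On that interval, $-f'=f^2/(1+f^2)\in[(3+t)^{-1},1]$. Subtract $f(u_k)$, multiply by $\sigma(i)$ and average over $V_k$. The mean value theorem gives

$$\chi_k=-\mu_k\omega_k,\qquad \frac{1-(L+1)/n}{3+t}\le\mu_k\le1.$$

This is (7) with $c_k=2(1+t)/\mu_k\le6+C(t+L/n)$. We have $\Gamma+\gamma=6$ and $\chi_0\ge ct$, so (8) yields $|\chi_L|\ge ct\gamma^Le^{-CL^2/n}$. Finally, $z\perp\sigma_L$ implies

$$\|z-a\|_K^2\ge\frac t{3N^2}\,\frac{(\sigma_L^\top a)^2}{n}=\frac{tn}{3N}\chi_L^2\ge\frac{c\chi_L^2}{L^2}.\qquad\square$$

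### 3.2 Removal of large coordinate errors

Let $Py=aK_p(ay)$. This matrix is symmetric, stochastic and positive semidefinite, with positive diagonal.

**Lemma 3.2.** *For nonnegative vectors $y$ and $g$, with $y/Py$ read as zero where $y=0$,*

$$\mathbb E\Bigl[\frac y{Py}(Pg)^2\Bigr]\le\mathbb Eg^2.\tag{9}$$

*Consequently, for $y>0$ and $q\ge0$,*

$$\mathbb E[y(Py)^{-q-1}]\le\mathbb Ey^{-q}.\tag{10}$$

*If $q\ge2$ and $Y\ge0$ vanishes on a set $B$, then*

$$\mathbb E[\mathbf 1_B(PY)^q]\le\frac{\mathbb EY^q}{q-1}.\tag{11}$$

*Proof.* By mixing $P$ with $\mathbf 1\mathbf 1^\top/N$ and passing to a limit, we may assume that its entries are positive. We may also assume $g\ne0$. The left side $\Psi(y)$ of (9) is then continuous on the simplex and homogeneous of degree zero.

At a maximizer, put $\omega=Pg/Py$. Stationarity in a coordinate $k$ with $y_k>0$ reads

$$\omega_k^2=\sum_i\frac{P_{ki}y_i}{(Py)_k}\,\omega_i^2.$$

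By the maximum principle, $\omega$ is constant on the support of $y$. Rescale $y$ to make this constant one. Then $\Psi=\mathbb E[yPy]=\mathbb E[yPg]$. Cauchy–Schwarz for the form $P$ gives $\Psi\le\mathbb E[gPg]\le\mathbb Eg^2$.

For (10), take $g=y^{-q/2}$ and use Jensen's inequality $Pg\ge(Py)^{-q/2}$. For (11), take $y=\mathbf 1_B$ and $g=Y^{q/2}$. Hölder's inequality gives $(PY)^q\le(1-Py)^{q-2}(Pg)^2$, and $s(1-s)^{q-2}\le1/(q-1)$ for $0\le s\le1$. □

In the variable $y=b/a$, a step of (6) is $y^+=y^{1-\theta}(Py)^{-\theta}$. Put

$$X=(y-1)_+,\qquad Y=(y^{-1}-1)_+,\qquad W=X+Y.$$

The arithmetic-geometric mean inequality and $1/Py\le P(1/y)$ give

$$X^+\le(1-\theta)X+\theta PY,\qquad Y^+\le(1-\theta)Y+\theta PX.\tag{12}$$

In particular, no step with $0\le\theta\le1$ increases $\|W\|_q$ for $q\ge1$.

**Lemma 3.3.** *For every sufficiently large integer $q$ and every $j\ge0$, after $\lceil\log_2\log N\rceil+6q+j$ steps with $\theta=1/2$ we have $\mathbb EW^q\le4q^{-j/3}$.*

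*Proof.* We first control the first moments. The unit diagonal gives $a_i\le\sqrt N$ and $1/a_i=(K_pa)_i\le\|a\|_K=1$. So initially $N^{-1/2}\le y\le1$. By (10) with $q=0$, every later iterate also has $\mathbb Ey\le1$. Cauchy–Schwarz then gives $\mathbb E(1/y^+)\le(\mathbb Ey^{-1})^{1/2}$. After $\lceil\log_2\log N\rceil$ steps, $\mathbb Ey^{\pm1}\le2$.

Next we raise the exponent. Suppose $\mathbb Ey^{\pm s}\le2$ for some $s\ge1$. Cauchy–Schwarz and (10) give

$$\mathbb E(y^+)^{-s}\le(\mathbb E(Py)^s\,\mathbb Ey^{-s})^{1/2}\le2,\qquad \mathbb E(y^+)^{s+1}\le(\mathbb Ey^s\,\mathbb E[y(Py)^{-s-1}])^{1/2}\le2.$$

The second bound persists at the next step. Hölder's inequality gives $\mathbb E(y^{++})^{-s'}\le2$ when $\frac{s'}{2s}+\frac{s'}{2(s+1)}=1$, and then $s'\ge s+1/3$. Two steps therefore raise the two-sided exponent by $1/3$. After $6q$ steps, $\mathbb Ey^{\pm q}\le2$.

Finally, put $M=\max(\|X\|_q,\|Y\|_q)$, so that now $M^q\le2$. On $B=\{y>1\}$, (11) and (12) give

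$$\|\mathbf 1_BX^+\|_q\le\tfrac12\bigl(1+(q-1)^{-1/q}\bigr)M.$$

Off $B$ we have $X=0$, so the norm there is at most $M/2$. The same argument applies to $Y^+$. Each step thus multiplies $M^q$ by at most

$$\Bigl(\frac{1+(q-1)^{-1/q}}2\Bigr)^q+2^{-q}=(1+o(1))q^{-1/2}\le q^{-1/3}.$$

Since $\mathbb EW^q\le2M^q$, the claim follows. □

### 3.3 Chebyshev damping for the nonlinear iteration

*Proof of Theorem 3.1, part (2).* Put $q=\lceil\ell^{1/3}\rceil$ and $\tau=\gamma^q/(10q)$. Begin with the steps of Lemma 3.3, taking $j=\lceil15\ell/\log q\rceil$. From then on $\mathbb EW^q\le4\delta^5$.

For small $\delta$ we have $q\ge4$ and $\tau^{-q}=e^{O(\ell^{2/3})}\le1/(4\delta)$. Hence $W^2$ and $W^4$ each have integral at most $\delta^4$ over $\{W>\tau\}$. Write $u=\log y$. Since $W_i=e^{|u_i|}-1\le2|u_i|$ wherever $W_i\le\tau$, every later iterate satisfies

$$\|W\|_2\le2\|u\|_2+\delta^2,\qquad \|W^2\|_2\le2\tau\|u\|_2+\delta^2.\tag{13}$$

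The update is $u^+=(1-\theta)u-\theta\log Pe^u$, and

$$0\le\log Pe^u-Pu\le P(e^u-1-u)\le\tfrac12P(W^2).$$

Consequently

$$\|u^+-(I-\theta(I+P))u\|_2\le\tau\|u\|_2+\delta^2.\tag{14}$$

Let $\mathcal T_q$ be the Chebyshev polynomial, and let $\lambda_1,\dots,\lambda_q$ be the zeros of $\mathcal T_q(2\lambda-1)$. Cycle through the values $\theta=1/(1+\lambda_i)$. Each linear factor $(\lambda_iI-P)/(1+\lambda_i)$ has norm at most one, and their product has norm at most $1/\mathcal T_q(3)\le2\gamma^q$.

By (14), all iterates in a cycle starting from $u$ have norm at most $2(\|u\|_2+q\delta^2)$. Summing the $q$ errors gives

$$\|u_{\rm end}\|_2\le3\gamma^q\|u\|_2+2q\delta^2.$$

The first cycle starts with $\|u\|_2\le\|W\|_q\le1$. After $\lceil(\ell+\log16)/(q\log\Gamma-\log3)\rceil$ cycles, $\|u\|_2\le\delta/8$. Then (13) gives $\|W\|_2\le\delta/2$.

Since $m=yPy$, both $m^{1/2}$ and $m^{-1/2}$ are at most $1+(W+PW)/2$. Thus $\|\sqrt m-1\|_2\le\delta/2$. This implies $r\le\delta$ and, by (1), $\|b-a\|_K\le\delta$. The cycles use $\ell/\log\Gamma+O(\ell^{2/3})$ steps, and the initial phase uses $\log_2\log N+O(\ell/\log\ell)$. □

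## 4 Gaussian kernels and pointwise scores

Now let $K_{ij}=k_\varepsilon(x_i,x_j)=\exp(-|x_i-x_j|^2/(2\varepsilon))$. As in [1], a positive vector $b$ defines

$$v_b(x)=\frac1N\sum_ib_ik_\varepsilon(x,x_i),\qquad s_b=2\nabla\log v_b.$$

Theorem 2.3 of [1] states that, whenever $v_b(x)>\rho$,

$$|s_a(x)-s_b(x)|\le\frac{2\rho\sqrt{\varepsilon^{-1}+|s_b(x)|^2/4}}{v_b(x)-\rho}.\tag{15}$$

The algorithm still receives only products, and does not see the sites.

**Theorem 4.1 (Gaussian lower bound).** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $1\le J\le c\log N$ and $\varepsilon>0$. For every $J$-product algorithm there are sites $x_1,\dots,x_N\in\mathbb R^{N-1}$ on whose Gaussian kernel matrix*

$$\|z-a\|_K\ge c\,12^{-J}.$$

*If the output is positive, then also*

$$|s_z(x_1)-s_a(x_1)|\ge c\,12^{-J}\varepsilon^{-1/2}.$$

Together with Theorem 3.1(2), this shows that residual $N^{-1/2}$ costs $\Theta(\log N)$ products over Gaussian kernel matrices of unrestricted dimension.

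### 4.1 Realization by Euclidean sites

By rescaling, take $\varepsilon=1$. Put $L=J+1$ and $n=N/(L+1)$. Partition the indices into $V_0,\dots,V_L$, with sizes within one of $n$ and with $1\in V_{L-2}$. Let $\sigma_0=\mathbf 1_0$, and let $E_0$ be the identity on $V_0$.

Set $\eta=1/200$. Let $\Theta$ be tridiagonal with $\Theta_{kk}=\log4+\eta$ and $\Theta_{k,k\pm1}=\log2$, so that $\Theta\succeq\eta I$. Define

$$U_{kl}=(3/4)^{(k-l)^2}e^{\eta\delta_{kl}}\cosh\Theta_{kl},\qquad T_{kl}=(3/4)^{(k-l)^2}e^{\eta\delta_{kl}}\sinh\Theta_{kl}.$$

Write $U_0,T_0$ for the diagonal values and $T_1=9/16$ for the value next to the diagonal of $T$. The Schur product theorem gives $U\succeq0$. Also $1.8<T_0<2$, so $T\succeq I/2$. For $i\in V_k$ and $j\in V_l$, put

$$A_{ij}=U_{kl}+T_{kl}\sigma(i)\sigma(j).$$

With $\beta=N^{-1/4}$, let

$$K=\beta A+H,\qquad H=I-\beta\Bigl(U_0I+T_0\sum_kE_k\Bigr).$$

This has the form (3). Choose the signs by Lemma 2.3 with $\alpha=1/100$. Then $K$ has unit diagonal, and $0\preceq H\preceq2I$ for large $N$. Within a block, $A_{ij}\ge1/4$ and $T_0|E_{k,ij}|\le1/8$ for $i\ne j$. So all entries of $K$ are positive. Logarithms of matrices below are entrywise.

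**Lemma 4.2.** *If $c$ is small and $N$ is large, then $K$ is the Gaussian kernel matrix of sites in $\mathbb R^{N-1}$ satisfying*

$$\Bigl|\sum_iw_ix_i\Bigr|^2\ge\frac\eta2(\sigma_L^\top w)^2\qquad\text{for all }w\perp\mathbf 1.\tag{16}$$

*Proof.* We have

$$\log K=(\log\beta)\mathbf 1\mathbf 1^\top+\log A+X+\operatorname{diag}\bigl(\tfrac14\log N-\log A_{ii}\bigr).$$

Here $X$ is block diagonal, with zero diagonal and other entries $\log(1-T_0E_{k,ij}/A_{ij})$. The Frobenius bound in Lemma 2.2 gives $\|X\|_{\rm op}\le C\sqrt L$. Next,

$$\log A_{ij}=-(k-l)^2\log\tfrac43+\eta\delta_{kl}+\Theta_{kl}\sigma(i)\sigma(j)+Y_{ij}.$$

The remainder $Y_{ij}$ is a bounded function of $k$, $l$ and $\sigma(i)\sigma(j)$. It vanishes unless $|k-l|\le1$ and one of $i,j$ is exceptional.

Let $w\perp\mathbf 1$, and put $d_k^2=(\mathbf 1_k^\top w)^2+(\sigma_k^\top w)^2$. The first term of $\log A$ contributes a nonnegative amount to the quadratic form. The next two contribute at least $\eta\sum_kd_k^2$.

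Let $e_k$ be the sum of $|w_i|$ over the exceptional sites of $V_k$. There are $O(L)$ of these, so $\sum_ke_k^2\le CL|w|^2$. The sum of $w$ over the sites of $V_l$ with a given sign $\pm1$ is at most $d_l+e_l$ in absolute value. Therefore

$$|w^\top Yw|\le C\sum_{|k-l|\le1}e_k(d_l+e_l)\le\frac\eta2\sum_kd_k^2+CL|w|^2.$$

Combining these estimates,

$$w^\top(\log K)w\ge\frac\eta2\sum_kd_k^2+\bigl(\tfrac14\log N-CL\bigr)|w|^2\ge\frac\eta2(\sigma_L^\top w)^2.$$

Schoenberg's criterion [14] says that a symmetric matrix with zero diagonal, negative semidefinite on $\mathbf 1^\perp$, is a squared distance matrix in $\mathbb R^{N-1}$. Apply it to $-2\log K$. For the resulting sites, $|\sum_iw_ix_i|^2=w^\top(\log K)w$. □

### 4.2 The signal in the last block

Let $y>0$ solve $yAy=n\mathbf 1$. It exists by [1, Section 2], since $A$ is positive semidefinite with positive entries. Put $\chi_k=\sigma_k^\top y/n$.

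**Lemma 4.3.** *We have $c\le y_i\le C$ for all $i$, and $|\chi_L|\ge c\sqrt L\,12^{-L}$.*

*Proof.* Summing the scaling equation over $V_k$, and using $A_{ij}\ge1/4$ there, gives $\mathbf 1_k^\top y/n\le C$. The row sums of $U$ and $T$ are bounded, so $1/y_i\le C$. It follows in turn that $1/y_i\ge\mathbf 1_k^\top y/(4n)\ge c$ for $i\in V_k$.

Let $\bar U$ be the row sum of the doubly infinite Toeplitz extension of $U$, and put $y_*=\bar U^{-1/2}$. For $i\in V_k$,

$$m_i^*:=y_*^2(A\mathbf 1)_i/n=1+O\bigl(e^{-c\min(k,L-k)}+1/n\bigr).$$

Positive semidefiniteness of $A$ gives $\sum_i(y_i-y_*)(1/y_i-m_i^*/y_*)\ge0$. Equivalently,

$$\sum_i(y_i-y_*)^2/y_i\le\sum_i(y_i-y_*)(1-m_i^*).$$

Put $\Delta_k^2=n^{-1}\sum_{V_k}(y_i-y_*)^2$. Cauchy–Schwarz yields $\sum_k\Delta_k^2\le C$, and so $\sum_k\Delta_k\le C\sqrt L$.

For $k\ge1$ and $i\in V_k$ we have $1/y_i=u_k+(T\chi)_k\sigma(i)$, where $u_k$ is the mean of $1/y$ on $V_k$. Multiply by $\sigma(i)y_i/(nu_k)$ and sum over $V_k$. This gives

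$$\chi_k=-\mu_k(T\chi)_k,\qquad \mu_k=\frac1{nu_k}\sum_{i\in V_k}\sigma(i)^2y_i.$$

Here $\mu_k\ge c$ and $1/\mu_k=\bar U+O(\Delta_k+L/n)$. Thus (7) holds with $c_k=(1/\mu_k+T_0)/T_1\ge2$. The limiting coefficient is

$$\frac{\bar U+T_0}{T_1}=\frac{16}9\Bigl(4e^{1/100}+\frac{15}8+2\sum_{j\ge2}(3/4)^{j^2}\Bigr)<11.95.$$

Since $\chi_0\ge c$, (8) gives $|\chi_L|\ge ce^{-C\sqrt L}11.95^{-L}\ge c\sqrt L\,12^{-L}$. □

*Proof of Theorem 4.1.* Put $b=\sqrt{(L+1)/\beta}\,y$. Its masses for $K$ are $m(b)=1+b(Hb)/N$. By (1),

$$\max\{\rho(b),\|a-b\|_K\}\le\|m(b)-1\|_2\le CLN^{-3/4}.\tag{17}$$

Since $K\succeq\frac\beta2\sigma_L\sigma_L^\top$ and $z\perp\sigma_L$,

$$\|z-b\|_K\ge\sqrt{\beta/2}\;\frac{|\sigma_L^\top b|}N=\frac{|\chi_L|}{\sqrt{2(L+1)}}\ge c\,12^{-L}.$$

Decrease the constant in $J\le c\log N$ so that $12^{-L}\ge N^{-1/4}$. Then (17) is negligible, and the energy bound follows.

For the score, write $s_b(x_1)=2(\sum_iw_i(b)x_i-x_1)$ with $w_i(b)=K_{1i}b_i/(Kb)_1$, and likewise for $z$. The first row of $K$ is constant on $V_L$, with value $\beta(3/4)^4$. Hence $\sigma_L^\top w(z)=0$.

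We have $|(Hb)_1|\le C\sqrt{NL/\beta}=o(N/b_1)$. Thus

$$v_b(x_1)=(Kb)_1/N=(1+o(1))/b_1\asymp\sqrt{\beta/L},$$

and so $|\sigma_L^\top w(b)|\ge c|\chi_L|$. Applying (16) to $w(z)-w(b)$ gives $|s_z(x_1)-s_b(x_1)|\ge c\,12^{-L}$.

Finally, $-\log K_{ij}\le C(\log N+L^2)$, so the diameter of the sites and $|s_b(x_1)|$ are both $O(\log N)$. By (15) and (17), $|s_a(x_1)-s_b(x_1)|\le N^{-1/2}$ for large $N$. The triangle inequality completes the proof. □

## 5 Scope and conclusions

Over $\mathcal K_N$, a budget of $J$ products improves the coefficient in the residual certificate to $\frac12(\sqrt2-1)^{2J-1}$, and no further, in the limit of uniformly small residuals. From a cold start, a preset damping schedule is optimal to leading order in the accuracy range of Theorem 3.1(3). In that range, no deterministic Newton–Krylov, quasi-Newton or extrapolation method using only kernel products has a smaller worst-case leading constant.

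The lower bounds do not cover randomized algorithms, or algorithms that read the sites or the matrix entries. They are worst-case statements and make no claim about iid samples in a fixed dimension, including the periodic model of [1]. For Gaussian kernels we have determined the order of the product count but not its constant: the lower bound has rate $1/12$ and the upper bound has rate $3-2\sqrt2$.

**Reproducibility.** All arguments are analytic, and no numerical experiments were run.
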